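# Short Proofs of Asymptotic Normality in Extremile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Regression extremiles are weighted conditional means, with weights that favor one tail of the response. Daouia, Gijbels and Stupfler proved that their local linear estimator is asymptotically normal for independent data with a scalar covariate. Their assumptions are a smooth joint density, undersmoothing, and a high-level condition making the error in the estimated weights negligible. We derive this theorem from two linear equations and one scalar central limit theorem. The proof needs no population minimizer, no expansion of such a minimizer, and no argmin theorem. It also lowers the moment condition from order $2+\delta$ to order $2$ and removes the assumption that the preliminary distribution function estimator is uniformly consistent. A separate short argument proves their limit theorem for extrapolated extremiles, for heavy tails with a negative second-order parameter and under their regularity and rate conditions.

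**Keywords:** Asymptotic normality; Heavy tails; Local linear smoothing; Normal equations; Regression extremiles.

## 1 Introduction

The effect of a covariate $X$ on the tails of a response $Y$ can be measured by reweighting the conditional distribution function $F(\cdot|x)$ before taking its mean. For $\tau\in(0,1)$, let $r(\tau)=\log(1/2)/\log\tau$, and let $J_\tau$ be the probability density supported on $[0,1]$ given by

$$J_\tau(t)=r(\tau)\,t^{r(\tau)-1}\quad\text{if }\tau\geqslant 1/2,\qquad J_\tau(t)=J_{1-\tau}(1-t)\quad\text{if }\tau<1/2 .$$

The conditional extremile of order $\tau$ is

$$\xi_\tau(x)=\underset{\theta\in\mathbb R}{\arg\min}\ \mathbb E\left\{J_\tau(F(Y|x))\left[(Y-\theta)^2-Y^2\right]\mid X=x\right\}.\tag{1}$$

Extremiles were introduced by Daouia, Gijbels and Stupfler [3], who developed the regression version in [4]. The central result of [4], its Theorem 1, is the asymptotic normality of a local linear estimator of $\xi_\tau(x)$. Its Theorem 2 is a companion result for $\tau\to1$.

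The proof of Theorem 1 in [4] centers the estimator at the minimizer of a smoothed population criterion. A four-part lemma controls the slope of that minimizer and expands its intercept to second order. A bivariate central limit theorem then gives the limit of the rescaled criterion, and an epi-convergence theorem of Knight [11] transfers this limit to the estimator.

We know of no other proof of either theorem. The closest later work is that of Battagliola and Bladt [1], who use the closed form of the estimator to study the orders of its bias and variance with functional covariates. Jiang and Yu [10] treat linear models, and Debrauwer *et al.* [5] treat unconditional extremiles with general losses.

Our approach is to write the normal equations around the *horizontal* line at height $\xi_\tau(x)$. With bandwidth $h_n$, the slope equation then has a bias of order $h_n$, which may exceed the target precision $(nh_n)^{-1/2}$. However, this bias reaches the intercept only through a product of two factors, and the undersmoothing condition $nh_n^5\to0$ makes each factor $o_{\mathbb P}((nh_n)^{-1/4})$. The population slope therefore never has to be identified. Analyzing local linear fits through their normal equations is classical (Fan [7], Fan and Gijbels [8]), and neglecting a product of two fourth-root errors is familiar from semiparametric theory (Newey [12]).

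The contributions of this note are (i) a short proof of Theorem 1 of [4]; (ii) the removal of two of its assumptions; and (iii) a direct proof of Theorem 2 of [4]. No result of [2], [3] or [4] is taken as given.

Section 2 records the identities we need. Section 3 states the main theorem, Section 4 states the extreme value result, and Section 5 compares the arguments with the original ones. Complete proofs are in the supplement. The main theorem uses only Proposition 1 and Lemma A.1.

## 2 Regression extremiles

Throughout, $(X_i,Y_i)$, $1\leqslant i\leqslant n$, are independent copies of $(X,Y)$, the point $x$ is fixed, and $q_t(x)=\inf\{y:F(y|x)\geqslant t\}$. Put $w(y)=J_\tau(F(y|x))$. Note that $0\leqslant J_\tau\leqslant\kappa$, where $\kappa=r(\max(\tau,1-\tau))$. The following identities come from Proposition 1 of [4] and are reproved in the supplement.

**Proposition 1** *If $F(\cdot|x)$ is continuous and $\mathbb E(|Y|\mid X=x)<\infty$, then*

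$$\mathbb E[w(Y)\mid X=x]=1,\qquad \xi_\tau(x)=\mathbb E[w(Y)Y\mid X=x]=\int_0^1 q_t(x)J_\tau(t)\,dt.\tag{2}$$

## 3 Local linear estimation

Let $X$ be real-valued. Take a kernel $L$, a bandwidth $h_n>0$ and an estimator $\widehat F(\cdot|x)$ of $F(\cdot|x)$. Write $Z_i=(x-X_i)/h_n$ and $\widehat w(y)=J_\tau(\widehat F(y|x))$. The estimator $\check\xi_{\mathrm{LL},\tau}(x)$ of [4] is the first coordinate of

$$\underset{(\alpha,\beta)\in\mathbb R^2}{\arg\min}\ \sum_{i=1}^n\widehat w(Y_i)\{Y_i-\alpha-\beta(x-X_i)\}^2L(Z_i).\tag{3}$$

The effect of estimating the weights is measured by

$$D_{n,j}(\alpha,\beta)=\frac1{\sqrt{nh_n}}\sum_{i=1}^n\{\widehat w(Y_i)-w(Y_i)\}\{Y_i-\alpha-\beta(x-X_i)\}Z_i^jL(Z_i),\qquad j=0,1.$$

We work under the following conditions.

**(C1)** The pair $(X,Y)$ has a density $f(u,y)$. For $u$ in a neighborhood of $x$, it is twice continuously differentiable in $u$ and satisfies $f+|\partial_uf|+|\partial_u^2f|\leqslant H(y)$, where $\int(1+y^2)H(y)\,dy<\infty$.

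**(C2)** $f_X(x)=\int f(x,y)\,dy>0$.

**(C3)** $L$ is an even, bounded, compactly supported probability density.

**Theorem 1** *Let $\tau\in(0,1)$ and suppose that (C1)–(C3) hold, $nh_n\to\infty$ and $nh_n^5\to0$. Suppose also that*

$$D_{n,j}(\alpha,0)=o_{\mathbb P}(1)\quad\text{for } j\in\{0,1\}\text{ and }\alpha\in\{\xi_\tau(x),\ \xi_\tau(x)-1\}.\tag{4}$$

*Then (3) has a unique solution with probability tending to one, and*

$$\sqrt{nh_n}\left\{\check\xi_{\mathrm{LL},\tau}(x)-\xi_\tau(x)\right\}\xrightarrow{d}\mathcal N\left(0,\frac{\|L\|_2^2}{f_X(x)}V_\tau(x)\right),$$

*where $V_\tau(x)=\mathbb E\left[J_\tau^2(F(Y|x))\{Y-\xi_\tau(x)\}^2\mid X=x\right]$.*

This contains Theorem 1 of [4], whose hypotheses imply ours at every interior point of the support of $X$. That theorem requires a moment of order $2+\delta$ for $H$ and uniform consistency of $\widehat F(\cdot|x)$. Its condition (8) states that $D_{n,j}(\alpha,\beta)=o_{\mathbb P}(1)$ locally uniformly in $(\alpha,\beta)$, which implies our condition (4).

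The requirement $nh_n\to\infty$ is implicit in the statement in [4] and explicit in the lemma on which its proof rests. It cannot be omitted: along a subsequence where $nh_n$ is bounded, the criterion in (3) vanishes identically with probability bounded away from zero.

## 4 Extremal regression

### 4.1 Model assumptions

Now let $X\in\mathbb R^d$ have density $f_X$, let $Y$ be positive, and write $\overline F=1-F$. Atoms in the conditional distribution are allowed, in which case $\xi_\tau(x)$ is defined by the integral in (2). The assumptions are those of [4].

**(E)** There are $\gamma(x)\in(0,1)$, $\rho(x)<0$ and a function $A(\cdot|x)$ of constant sign, vanishing at infinity, such that for all $y>0$,

$$\lim_{t\to\infty}\frac1{A(t|x)}\left(\frac{q_{1-1/(ty)}(x)}{q_{1-1/t}(x)}-y^{\gamma(x)}\right)=y^{\gamma(x)}\frac{y^{\rho(x)}-1}{\rho(x)}.$$

**(K1)** Both $f_X$ and $1/\gamma$ are Lipschitz. With $\ell(y|x')=y^{1/\gamma(x')}\overline F(y|x')$, the maps $x'\mapsto\log\ell(y|x')/\log y$ are Lipschitz uniformly in $y\geqslant y_0$, for some $y_0>1$.

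**(K2)** $L$ is a bounded probability density vanishing outside the unit ball of $\mathbb R^d$.

### 4.2 Estimation procedure and limit theorem

Let $L_i=L((x-X_i)/h_n)$, and let $\widehat q_t(x)$ be the $t$th quantile of the distribution function $y\mapsto\sum_iL_i\mathbb 1(Y_i\leqslant y)/\sum_iL_i$. Fix $1=t_1>\dots>t_J>0$ with $J\geqslant2$, and set $\mathcal G(s)=\Gamma(1-s)(\log2)^s$. The tail index estimator of [2] and the Weissman-type [14] extremile estimator of [4] are

$$\widehat\gamma(x)=\frac{\sum_{j=1}^J\log\{\widehat q_{1-t_j\alpha_n}(x)/\widehat q_{1-\alpha_n}(x)\}}{\sum_{j=1}^J\log(1/t_j)},\qquad \widehat\xi^\star_{1-p_n}(x)=\left(\frac{\alpha_n}{p_n}\right)^{\widehat\gamma(x)}\widehat q_{1-\alpha_n}(x)\,\mathcal G(\widehat\gamma(x)).$$

**Theorem 2** *Let (E), (K1) and (K2) hold, with $f_X(x)>0$. Put $v_n=\sqrt{nh_n^d\alpha_n}$ and suppose that*

1. *$\alpha_n\to0$, $v_n\to\infty$ and $nh_n^dp_n\to c<\infty$;*
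2. *$\log(\alpha_n/p_n)/v_n\to0$, $v_nh_n\log\alpha_n\to0$ and $v_nA(1/\alpha_n|x)\to0$.*

*Then*

$$\frac{v_n}{\log(\alpha_n/p_n)}\left(\frac{\widehat\xi^\star_{1-p_n}(x)}{\xi_{1-p_n}(x)}-1\right)\xrightarrow{d}\mathcal N\left(0,\frac{\|L\|_2^2}{f_X(x)}V_J\,\gamma^2(x)\right),$$

*where*

$$V_J=\left(\sum_{j=1}^J\frac{2(J-j)+1}{t_j}-J^2\right)\Big/\left(\sum_{j=1}^J\log(1/t_j)\right)^2.$$

This is Theorem 2 of [4] with one misprint corrected. Its last rate condition is printed with $A((1-\alpha_n)^{-1}|x)$, whose argument tends to $1$, whereas its proof uses $A(1/\alpha_n|x)$.

## 5 Concluding remarks

Of the original proof of Theorem 1, we retain a Taylor expansion of the density and a central limit theorem, now scalar. The population minimizer, the limit of its slope, the expansion of its intercept and the convergence of the criterion function all disappear. Uniform consistency of $\widehat F(\cdot|x)$ served in [4] to identify the limit of the quadratic part of the criterion. Here the coefficient of the squared slope needs only a lower bound, which follows from (4) and the boundedness of $J_\tau$. The longer argument does yield an explicit bias constant and a limit law for the slope, but neither is part of the theorem.

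The original proof of Theorem 2 draws on a strengthened form of the kernel tail limit theorem of [2], two lemmas on second-order regular variation, an extremile expansion from [3], and a general extrapolation theorem. We instead compare the quantiles, the tail probabilities and the extremile with a single exact Pareto law. The extremile expansion then reduces to a beta integral, and the random part to one sum of bounded independent vectors.

Several devices in this second proof are borrowed. The Pareto approximation for $\rho<0$ and the final logarithmic decomposition are standard [6]. The passage from quantile events to tail events, and the Lipschitz bound on $\log\overline F$, follow [2, 4, 9].

# Supplementary Material

## A Proofs

We use the Lindeberg–Feller theorem in the following form [13, Proposition 2.27]. For each $n$, let $\eta_1,\dots,\eta_n$ be i.i.d. square-integrable random vectors, whose law may depend on $n$. If $n\operatorname{Cov}(\eta_1)\to\Sigma$ and $n\mathbb E[\|\eta_1\|^2\mathbb 1(\|\eta_1\|>\varepsilon)]\to0$ for every $\varepsilon>0$, then $\sum_i(\eta_i-\mathbb E\eta_i)\xrightarrow{d}\mathcal N(0,\Sigma)$.

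**Proof of Proposition 1.** Given $X=x$, the response has the law of $q_W(x)$ with $W$ uniform on $(0,1)$, and $F(q_W(x)|x)=W$ by continuity. Hence $w(Y)$ and $w(Y)Y$ have conditional means $\int_0^1J_\tau=1$ and $\mu=\int_0^1q_t(x)J_\tau(t)\,dt$. The criterion in (1) is thus $\theta^2-2\theta\mu$, which is minimized at $\mu$. ∎

For Theorem 1, write $h=h_n$, $N=nh$ and $\xi=\xi_\tau(x)$. Since $Nh^4=nh^5$, the bandwidth conditions read

$$N\to\infty,\qquad h=o(N^{-1/4}).$$

**Lemma A.1.** *Assume (C1) and these bandwidth conditions. Let $g$ and $k$ be measurable, with $g(y)/(1+|y|)$ bounded and $k$ bounded and compactly supported. Put*

$$M_n=\frac1N\sum_{i=1}^ng(Y_i)k(Z_i),\qquad m=\int k\int g(y)f(x,y)\,dy,\qquad\sigma^2=\int k^2\int g^2(y)f(x,y)\,dy.$$

*Then $M_n=m+o_{\mathbb P}(N^{-1/4})$. If $k$ is even, then $\sqrt N(M_n-m)\xrightarrow{d}\mathcal N(0,\sigma^2)$.*

**Proof of Lemma A.1.** The pair $(Z_1,Y_1)$ has density $hf(x-hz,y)$. By Taylor's formula and (C1),

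$$\mathbb EM_n=\iint g(y)k(z)f(x-hz,y)\,dz\,dy=m-h\int zk(z)\,dz\int g(y)\,\partial_uf(x,y)\,dy+O(h^2).$$

So $\mathbb EM_n-m$ is $O(h)=o(N^{-1/4})$ in general, and $O(h^2)=o(N^{-1/2})$ if $k$ is even. Both claims therefore follow once $\sqrt N(M_n-\mathbb EM_n)\xrightarrow{d}\mathcal N(0,\sigma^2)$.

Let $\eta_i=N^{-1/2}g(Y_i)k(Z_i)$. Then $n(\mathbb E\eta_1)^2=h(\mathbb EM_n)^2\to0$, and

$$n\mathbb E[\eta_1^2\mathbb 1(|\eta_1|>\varepsilon)]=\iint g^2(y)k^2(z)\,\mathbb 1\big(|g(y)k(z)|>\varepsilon\sqrt N\big)f(x-hz,y)\,dz\,dy.$$

For large $n$ the integrand is dominated by $g^2(y)k^2(z)H(y)$. The integral thus tends to $\sigma^2$ if $\varepsilon=0$ and to $0$ if $\varepsilon>0$, and the Lindeberg–Feller theorem applies. ∎

**Proof of Theorem 1.** Define

$$S_j=\frac1N\sum_{i=1}^n\widehat w(Y_i)Z_i^jL(Z_i),\qquad T_j=\frac1N\sum_{i=1}^n\widehat w(Y_i)(Y_i-\xi)Z_i^jL(Z_i).$$

In the variables $a=\alpha-\xi$ and $b=h\beta$, the minimizers in (3) are the solutions of

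$$S_0a+S_1b=T_0,\qquad S_1a+S_2b=T_1.\tag{A.1}$$

For $j=0,1$, replacing $w$ by $\widehat w$ adds $N^{-1/2}D_{n,j}(\xi,0)$ to $T_j$ and $N^{-1/2}\{D_{n,j}(\xi-1,0)-D_{n,j}(\xi,0)\}$ to $S_j$. Both amounts are $o_{\mathbb P}(N^{-1/2})$ by (4). Apply Lemma A.1 with $k(z)=z^jL(z)$ and with $g(y)=w(y)$ or $g(y)=w(y)(y-\xi)$. By (2), $\int g(y)f(x,y)\,dy$ equals $f_X(x)$ in the first case and $0$ in the second. Since $\int zL(z)\,dz=0$, we obtain

$$S_0\xrightarrow{\mathbb P}f_X(x),\qquad S_1,T_1=o_{\mathbb P}(N^{-1/4}),\qquad\sqrt N\,T_0\xrightarrow{d}\mathcal N\big(0,f_X(x)\|L\|_2^2V_\tau(x)\big).\tag{A.2}$$

To bound $S_2$ from below, fix $\varepsilon>0$ with $\kappa\int_{-\varepsilon}^\varepsilon L<1$. As $0\leqslant\widehat w\leqslant\kappa$, we have $\widehat w(y)z^2\geqslant\varepsilon^2\{\widehat w(y)-\kappa\mathbb 1(|z|\leqslant\varepsilon)\}$. Hence, by Lemma A.1 with $g=1$,

$$S_2\geqslant\varepsilon^2\left\{S_0-\frac\kappa N\sum_{i=1}^n\mathbb 1(|Z_i|\leqslant\varepsilon)L(Z_i)\right\}\xrightarrow{\mathbb P}\varepsilon^2f_X(x)\left(1-\kappa\int_{-\varepsilon}^\varepsilon L\right)>0.$$

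Thus $1/S_2=O_{\mathbb P}(1)$, and $S_0S_2-S_1^2>0$ with probability tending to one. On that event (A.1) has a unique solution, and eliminating $b$ gives

$$\sqrt N\left\{\check\xi_{\mathrm{LL},\tau}(x)-\xi\right\}=\frac{\sqrt N\,T_0-(N^{1/4}S_1)(N^{1/4}T_1)/S_2}{S_0-S_1^2/S_2}=\frac{\sqrt N\,T_0+o_{\mathbb P}(1)}{f_X(x)+o_{\mathbb P}(1)}.$$

The theorem follows from (A.2) and Slutsky's lemma. ∎

We turn to Theorem 2. Drop the index $n$ from $h_n,\alpha_n,p_n,v_n$, and write $\gamma=\gamma(x)$, $\rho=\rho(x)$ and $Q(u)=q_{1-u}(x)$. The rate conditions give

$$h|\log\alpha|=o(1/v),\qquad p\leqslant p/\alpha=nh^dp/v^2=O(v^{-2}).\tag{A.3}$$

We need one textbook fact on regular variation [6, Theorem B.2.2 and Proposition B.1.9]. Suppose that $\varphi$ is measurable, $a$ is a positive function, $\rho<0$, and $\{\varphi(ty)-\varphi(t)\}/a(t)\to(y^\rho-1)/\rho$ as $t\to\infty$, for all $y>0$. Then $\varphi$ has a finite limit $\varphi(\infty)$, and $\varphi(\infty)-\varphi(t)\sim a(t)/|\rho|$ is regularly varying with index $\rho$. By Potter's bounds, $\sup_{s\geqslant t/2}|\varphi(\infty)-\varphi(s)|=O(a(t))$.

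Taking logarithms in (E) shows that this applies with $a=|A(\cdot|x)|$ and $\varphi(t)=\pm\log\{t^{-\gamma}Q(1/t)\}$, the sign being that of $A(\cdot|x)$. Since $A(1/\alpha|x)=o(1/v)$, there is a Pareto quantile function $Q_0(u)=Cu^{-\gamma}$, with $C>0$, such that

$$Q(u)=Q_0(u)\{1+o(1/v)\}\quad\text{uniformly in }0<u\leqslant2\alpha.\tag{A.4}$$

**Lemma A.2.** *Under the conditions of Theorem 2:*

*(i) If $u=u_n$ satisfies $u/\alpha\to t\in(0,1]$, then $\overline F(Q_0(u)|x')=u\{1+o(1/v)\}$ uniformly in $\|x'-x\|\leqslant h$.*

*(ii) $\xi_{1-p}(x)=Q_0(p)\,\mathcal G(\gamma)\{1+o(1/v)\}$.*

**Proof of Lemma A.2.** For each $\varepsilon>0$ and all large $n$, (A.4) gives $Q(ue^{\varepsilon/v})\leqslant Q_0(u)<Q(ue^{-\varepsilon/v})$. Since $Q(s)\leqslant y$ if and only if $\overline F(y|x)\leqslant s$, it follows that

$$ue^{-\varepsilon/v}<\overline F(Q_0(u)|x)\leqslant ue^{\varepsilon/v}.$$

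This proves (i) at $x'=x$. By (K1), there is a constant $c'$ such that

$$|\log\overline F(y|x')-\log\overline F(y|x)|\leqslant c'\|x'-x\|\log y\qquad\text{for }y\geqslant y_0.$$

For $y=Q_0(u)$ and $\|x'-x\|\leqslant h$, this bound is $O(h|\log\alpha|)=o(1/v)$, which completes (i).

For (ii), let $r=r(1-p)=p^{-1}(\log2)\{1+O(p)\}$. Then $\xi_{1-p}(x)=\int Q\,d\nu$, where $\nu$ has density $r(1-u)^{r-1}$ on $(0,1)$. The beta integral and Stirling's formula give

$$\int Q_0\,d\nu=C\,\frac{\Gamma(1-\gamma)\Gamma(r+1)}{\Gamma(r+1-\gamma)}=C\,\Gamma(1-\gamma)\,r^\gamma\{1+O(1/r)\}=Q_0(p)\,\mathcal G(\gamma)\{1+O(p)\}.$$

By (A.4), the interval $(0,\alpha]$ contributes $o(Q_0(p)/v)$ to $\int|Q-Q_0|\,d\nu$. On $(\alpha,1)$, the positive functions $Q$ and $Q_0$ are at most their values at $\alpha$, which are $O(Q_0(p))$. This interval has mass

$$\nu((\alpha,1))=(1-\alpha)^r\leqslant e^{-r\alpha}\leqslant 1/(r\alpha)=O(v^{-2})$$

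by (A.3). Since also $p=O(v^{-2})$, (ii) follows. ∎

**Proof of Theorem 2.** Set

$$R_j=\frac v\gamma\log\frac{\widehat q_{1-t_j\alpha}(x)}{Q_0(t_j\alpha)},\qquad1\leqslant j\leqslant J.$$

Fix $s_1,\dots,s_J\in\mathbb R$, and let

$$y_j=Q_0(t_j\alpha e^{-s_j/v}),\qquad\eta_{ij}=v^{-1}L_i\{\mathbb 1(Y_i>y_j)-t_j\alpha\}.$$

By continuity of $f_X$, we have $\mathbb EL_1\sim h^df_X(x)$ and $\mathbb EL_1^2\sim h^df_X(x)\|L\|_2^2$. In particular $n\mathbb P(L_1>0)\geqslant n\mathbb EL_1/\sup L\to\infty$, so $\sum_iL_i>0$ with probability tending to one. On that event,

$$R_j\leqslant s_j\iff\widehat q_{1-t_j\alpha}(x)\leqslant y_j\iff\sum_{i=1}^n\eta_{ij}\leqslant0.\tag{A.5}$$

Lemma A.2(i) gives $\overline F(y_j|X_1)=t_j\alpha\{1-s_j/v+o(1/v)\}$ uniformly on $\{L_1>0\}$. Conditioning on $X_1$ and using $nh^d\alpha=v^2$, we find

$$n\mathbb E\eta_{1j}=\frac{n\alpha}{v^2}\,\mathbb EL_1\,\{-t_js_j+o(1)\}\to-f_X(x)t_js_j,$$

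$$n\mathbb E[\eta_{1j}\eta_{1l}]=\frac{n\alpha}{v^2}\,\mathbb EL_1^2\,\{\min(t_j,t_l)+o(1)\}\to f_X(x)\|L\|_2^2\min(t_j,t_l).$$

Moreover $n\,\mathbb E\eta_{1j}\,\mathbb E\eta_{1l}\to0$, and the Lindeberg condition holds because $|\eta_{ij}|\leqslant\sup L/v\to0$. With $B$ a standard Brownian motion and $\omega^2=\|L\|_2^2/f_X(x)$, the vector $(\sum_i\eta_{ij})_j$ therefore converges in distribution to $(f_X(x)\{\omega B(t_j)-t_js_j\})_j$. This limit has continuous marginals and the $s_j$ are arbitrary, so (A.5) yields

$$(R_j)_{1\leqslant j\leqslant J}\xrightarrow{d}\big(\omega B(t_j)/t_j\big)_{1\leqslant j\leqslant J}.$$

The variables $B(t_j)/t_j-B(1)$ have covariances $1/t_{\min(j,l)}-1$, and exactly $2(J-m)+1$ pairs $(j,l)$ have minimum $m$. Since $Q_0$ is an exact power, the definition of $\widehat\gamma(x)$ gives

$$v\{\widehat\gamma(x)-\gamma\}=\gamma\,\frac{\sum_j(R_j-R_1)}{\sum_j\log(1/t_j)}\xrightarrow{d}\mathcal N(0,\omega^2V_J\gamma^2).\tag{A.6}$$

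Finally, Lemma A.2(ii) and the identity $Q_0(p)=(\alpha/p)^\gamma Q_0(\alpha)$ show that

$$\log\frac{\widehat\xi^\star_{1-p}(x)}{\xi_{1-p}(x)}=\{\widehat\gamma(x)-\gamma\}\log\frac\alpha p+\frac{\gamma R_1}v+\log\frac{\mathcal G(\widehat\gamma(x))}{\mathcal G(\gamma)}+o(1/v).$$

The last three terms are $O_{\mathbb P}(1/v)$, because $\mathcal G$ is positive and smooth near $\gamma<1$. By (A.3), $\log(\alpha/p)\to\infty$, so the left-hand side multiplied by $v/\log(\alpha/p)$ has the limit law in (A.6). As $v/\log(\alpha/p)\to\infty$, the delta method for the exponential function gives the result. ∎
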